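\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\graphs}{\mathcal{G}}
\newcommand{\ncgraphs}{\mathcal{G}_{\textnormal{nc}}}
\newcommand{\iq}[1]{\mathcal{I}_{#1}}
\newcommand{\orank}{\overline{\xi}}
\newcommand{\prank}{\overline{\xi_f}}
\newcommand{\fcc}{\overline{\chi_f}}
\newcommand{\haemers}[1]{\mathcal{H}^{#1}_f}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\mi}{\mathrm{I}}
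\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Critical exponents for noncommutative extensions of graph parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An element $f$ of the asymptotic spectrum of graphs may or may not extend to a parameter of noncommutative graphs that is additive, multiplicative, and monotone under unassisted cohomomorphisms. An extension takes the value $d^\alpha$ on the noiseless $d$-dimensional quantum channel, and Vrana proved that the exponents $\alpha$ occurring for a given $f$ form an unbounded interval or the empty set. We determine this set for every $f$: it consists of those $\alpha$ for which $f$ is bounded by the $\alpha$th power of the orthogonal rank of the complement. Each of these exponents, except possibly the smallest one, belongs to at least continuum many extensions. For every real $t\ge1$ we construct an explicit parameter whose set of exponents is $[t,\infty)$. These parameters start at the Lov\'asz number and converge to the fractional clique cover number. We also show that a fractional Haemers bound has an extension if and only if its field has characteristic zero.
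\end{abstract}

\section{Introduction}

The asymptotic spectrum of graphs $\Delta(\graphs,\le)$ consists of the normalized graph parameters that turn disjoint unions into sums and strong products into products, and that respect cohomomorphisms. Building on Strassen's duality theory \cite{Str88}, Zuiddam proved that their pointwise minimum is the Shannon capacity \cite{Zui19}. For quantum channels the role of the confusability graph is played by a noncommutative graph \cite{DSW13}, and these form a larger preordered semiring $(\ncgraphs,\le)$. Its preorder does not satisfy Strassen's boundedness condition \cite{LZ21}, so the general theory does not say which elements of $\Delta(\graphs,\le)$ extend to elements of $\Delta(\ncgraphs,\le)$.

This problem was taken up by Vrana \cite{Vra22}. An extension evaluates to $d^\alpha$ on the confusability graph $\iq{d}$ of the identity channel on $\CC^d$, for some \emph{exponent} $\alpha\ge1$, and $\alpha$ is called \emph{admissible} for $f$ if $f$ has an extension with this exponent. The main theorem of \cite{Vra22} states that any number above an admissible exponent is admissible. In particular, one extension gives rise to uncountably many. The set of admissible exponents was found there to be $[1,\infty)$ for the Lov\'asz number $\vartheta$, the projective rank of the complement $\prank$ and the complex fractional Haemers bound $\haemers{\CC}$, and to be empty for the fractional clique cover number $\fcc$. For $\haemers{\FF_p}$, a lower bound of order $p/\log p$ on any admissible exponent was obtained, assuming that a Hadamard matrix of size $4p$ exists.

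These results do not tell which parameters extend, where the interval begins, or whether it can begin anywhere other than at $1$. To our knowledge the questions have remained open. Subsequent work has produced the R\'enyi family of spectral points of Mghirbi and Douglas \cite{MD26}, and an interpolation method of Vrana and Zuiddam \cite{VZ26} which, on graphs, gives the convex combinations of \cite{Vra21}. We will see that for all the parameters just named, and for their convex combinations, either every exponent is admissible or none is. Intermediate behaviour therefore requires a new construction.

\paragraph{Results.}
Let $\orank(G)$ be the least dimension in which the vertices of $G$ can be represented by complex unit vectors so that distinct nonadjacent vertices are orthogonal. We define the \emph{critical exponent} of $f\in\Delta(\graphs,\le)$ as
\begin{equation}\label{eq:kappa}
\kappa(f)=\sup_{G:\,\orank(G)\ge2}\frac{\log f(G)}{\log\orank(G)}\in[1,\infty].
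\end{equation}
For every $f\in\Delta(\graphs,\le)$ we prove the following:
\begin{itemize}
\item a real number $\alpha$ is admissible if and only if $\alpha\ge\kappa(f)$, so $f$ has an extension precisely when it is bounded by a power of $\orank$ (Theorem~\ref{thm:main});
\item for each real $\alpha>\kappa(f)$ there are at least continuum many extensions with that same exponent $\alpha$ (Theorem~\ref{thm:main}).
\end{itemize}
Concerning the values of the critical exponent, we find that
\begin{itemize}
\item $\kappa(\haemers{\FF})$ is $1$ for every field $\FF$ of characteristic zero, and $\infty$ for every field of positive characteristic (Theorem~\ref{thm:haemers});
\item for every $t\in[1,\infty)$ there is an explicit $\vartheta^{[t]}\in\Delta(\graphs,\le)$ with $\kappa(\vartheta^{[t]})=t$, hence the sets of admissible exponents are exactly $\emptyset$ and the intervals $[t,\infty)$ with $t\ge1$ (Corollary~\ref{cor:allsets} and Proposition~\ref{prop:theta});
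\item the parameters that have an extension form a face of $\Delta(\graphs,\le)$ in the convex structure of \cite{Vra21}, and this face is not closed (Proposition~\ref{prop:face}).
\end{itemize}
The necessity of $\alpha\ge\kappa(f)$ is the obstruction that \cite{Vra22} applies to $\fcc$. What is new in the first statement is that there is no other obstruction. As in \cite{Vra22}, the extensions are explicit on a subsemiring, and the passage to all of $\ncgraphs$ is non-constructive.

\paragraph{Organization of this paper.}
Section~\ref{sec:preliminaries} fixes notation and states the known results that we use. In Section~\ref{sec:exponents} we characterize the admissible exponents and apply the criterion to known parameters. Section~\ref{sec:prescribed} constructs spectral points with a prescribed critical exponent. Section~\ref{sec:convexity} relates the critical exponent to convex combinations, and Section~\ref{sec:comments} contains remarks and open questions.

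\section{Preliminaries}\label{sec:preliminaries}

\subsection{Graphs, noncommutative graphs and their spectra.}

Graphs are finite and simple, and logarithms are to base $2$. We write $g\simeq g'$ when two vertices are equal or adjacent. A \emph{cohomomorphism} from $H$ to $G$ is a map $\varphi:V(H)\to V(G)$ such that $h\not\simeq h'$ implies $\varphi(h)\not\simeq\varphi(h')$, and $H\le G$ means that one exists. Isomorphism classes of graphs form a semiring $\graphs$ under the disjoint union $\sqcup$ and the strong product $\boxtimes$. An \emph{orthonormal representation} of $G$ is a family of unit vectors $(u_g)_{g\in V(G)}$ with $\braket{u_g}{u_{g'}}=0$ whenever $g\not\simeq g'$. Thus $\orank(G)$ is the least $d\ge1$ for which there is one in $\CC^d$. Tensor products of representations show that $\orank(G\boxtimes H)\le\orank(G)\orank(H)$.

A \emph{noncommutative graph} is a linear space of operators on a finite-dimensional Hilbert space that contains the identity and is closed under adjoints. Up to unitary equivalence these form a semiring $\ncgraphs$ under $\oplus$ and $\otimes$. We write $T\le S$ if there are finitely many linear maps $E_i$ from the Hilbert space of $T$ to that of $S$ such that $\sum_iE_i^*E_i=I$ and $E_i^*SE_j\subseteq T$ for all $i,j$. Such a family is again called a cohomomorphism. The map $G\mapsto S_G=\spn\{\ket{g}\bra{g'}:g\simeq g'\}$ preserves the operations and is an order embedding. We put $\iq{d}=\CC I_d$.

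For a subsemiring $\mathcal{B}\subseteq\ncgraphs$, the \emph{asymptotic spectrum} $\Delta(\mathcal{B},\le)$ is the set of monotone semiring homomorphisms $\mathcal{B}\to\mathbb{R}_{\ge0}$, also called \emph{spectral points}, with the topology of pointwise convergence. An \emph{extension} of $f\in\Delta(\graphs,\le)$ will mean an element $\tilde f\in\Delta(\ncgraphs,\le)$ with $\tilde f(S_G)=f(G)$ for all $G$. It has a unique exponent $\alpha\ge1$ with $\tilde f(\iq{d})=d^\alpha$ for all $d$ \cite[Section 3]{Vra22}.

Every noncommutative graph $S$ on $\CC^d$, $d\ge1$, satisfies $\iq{1}\le S\le\iq{d}$, so $\iq{2}$ is a power universal element. The extension theorem of Vrana and Fritz \cite{VraOrder,Fri} therefore takes the following form.

\begin{proposition}[{see \cite[Proposition 2.2]{Vra22}}]\label{prop:extension}
If a subsemiring $\mathcal{B}\subseteq\ncgraphs$ contains $\iq{2}$, then every element of $\Delta(\mathcal{B},\le)$ is the restriction of an element of $\Delta(\ncgraphs,\le)$.
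\end{proposition}

As in \cite{Vra22}, $\mathcal{A}$ denotes the subsemiring of the direct sums $\bigoplus_{d=1}^rS_{G_d}\otimes\iq{d}$. We need to know which graphs lie below such a sum.

\begin{lemma}[{special case of \cite[Lemma 3.5]{Vra22}}]\label{lem:special}
The inequality $S_H\le\bigoplus_{d=1}^rS_{G_d}\otimes\iq{d}$ holds if and only if there are a map $\varphi:V(H)\to V(\bigsqcup_dG_d)$ and unit vectors $u_h$, with $u_h\in\CC^d$ when $\varphi(h)\in V(G_d)$, such that $\braket{u_h}{u_{h'}}=0$ whenever $h\not\simeq h'$ and $\varphi(h)\simeq\varphi(h')$. In particular, $S_H\le\iq{d}$ if and only if $\orank(H)\le d$.
\end{lemma}
The last assertion goes back to Stahlke \cite[Theorem 12]{Sta16}.

\subsection{Probabilistic refinements.}

Let $F$ be a real function of a nonempty graph $G$ and a probability distribution $P$ on $V(G)$, invariant under isomorphisms. For a random vertex $X$ with distribution $P$ we write $F(G,X)=F(G,P)$. If $U$ is another random variable, then $F(G,X|U)$ is the average of $F(G,\cdot)$ over the conditional distributions of $X$ given $U$. All random variables take finitely many values. Entropy and mutual information are denoted by $\ent$ and $\mi$.

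\begin{theorem}[{\cite[Theorems 1.1 and 1.2, Proposition 3.3]{Vra21}}]\label{thm:refinement}
The formula $\log f(G)=\max_PF(G,P)$ sets up a bijection between $\Delta(\graphs,\le)$ and the functions $F$ with the following properties:
\begin{enumerate}[label=\textnormal{(P\arabic*)}]
\item $P\mapsto F(G,P)$ is concave;
\item $F(G\boxtimes H,XY)\le F(G,X)+F(H,Y)\le F(G\boxtimes H,XY)+\mi(X:Y)$;
\item $F(G_0\sqcup G_1,X)=\ent(Z)+\sum_z\Pr[Z=z]F(G_z,X|Z=z)$, where $Z\in\{0,1\}$ is the index of the part containing $X$;
\item $F(H,X)\le F(G,\varphi(X))$ for every cohomomorphism $\varphi$ from $H$ to $G$.
\end{enumerate}
Such a function is continuous in $P$ and satisfies $0\le F(G,P)\le\ent(P)$.
\end{theorem}

We call $F$ the \emph{refinement} of $f$. On edgeless graphs it equals the entropy by (P3), and (P1) implies $F(G,X|UV)\le F(G,X|U)$.

The \emph{lexicographic product} $G\circ H$ has vertex set $V(G)\times V(H)$, with $(g,h)$ and $(g',h')$ adjacent if $g$ and $g'$ are adjacent, or if $g=g'$ and $h$ and $h'$ are adjacent. A spectral point has \emph{property} (L) if $f(G\circ H)=f(G)f(H)$ for all $G,H$. This is the case for $\vartheta$, $\prank$, $\fcc$ and the fractional Haemers bounds \cite[Section 4.4]{Vra21}. Property (L) implies $F(G\circ H,XY)=F(G,X)+F(H,Y|X)$ \cite[Proposition 4.4]{Vra21}. Since the identity map is a cohomomorphism from $G\circ H$ to $G\boxtimes H$, it also implies
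\begin{equation}\label{eq:chain}
F(G\boxtimes H,XY)\ge F(G,X)+F(H,Y|X).
\end{equation}

\section{Admissible exponents}\label{sec:exponents}

Fix $f\in\Delta(\graphs,\le)$. Edgeless graphs show that $\kappa(f)\ge1$. A graph with $\orank(G)=1$ satisfies $G\le K_1$, and hence $f(G)\le1$. For real $\alpha$, the condition $\alpha\ge\kappa(f)$ is therefore equivalent to $f(G)\le\orank(G)^\alpha$ for all graphs $G$. We first show that a finite critical exponent is admissible, and then construct many extensions for each larger exponent.

In both steps a function is defined by a formula on formal sums of products of generators, where it is visibly additive and multiplicative, and is then shown to be monotone. Applying monotonicity in both directions shows that its value depends only on the noncommutative graph represented by the sum. The first such formula is the one from \cite[Definition 3.1]{Vra22}, which we use for all $\beta>0$:
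\begin{equation}
f_\beta\Big(\bigoplus_{d=1}^rS_{G_d}\otimes\iq{d}\Big)=\sum_{d=1}^rf(G_d)d^\beta.
\end{equation}

\begin{lemma}\label{lem:classicallhs}
Suppose that $\kappa=\kappa(f)$ is finite. If $H$ is a graph, $S\in\mathcal{A}$ and $S_H\le S$, then $f(H)\le f_\kappa(S)$.
\end{lemma}
\begin{proof}
Write $S=\bigoplus_dS_{G_d}\otimes\iq{d}$, and take $\varphi$ and $(u_h)$ from Lemma~\ref{lem:special}. Let $O_d$ be the graph on $\varphi^{-1}(V(G_d))$ in which distinct $h,h'$ are adjacent when $\braket{u_h}{u_{h'}}\ne0$. Then $\orank(O_d)\le d$, so $f(O_d)\le d^\kappa$. The condition in Lemma~\ref{lem:special} says that $h\mapsto(\varphi(h),h)$ is a cohomomorphism from $H$ to $\bigsqcup_dG_d\boxtimes O_d$. Consequently $f(H)\le\sum_df(G_d)f(O_d)\le f_\kappa(S)$.
\end{proof}

To allow quantum channels on the left hand side, we replace them by graphs that nearly attain the supremum in \eqref{eq:kappa}. The loss caused by this replacement vanishes asymptotically.

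\begin{proposition}\label{prop:critical}
If $\kappa=\kappa(f)$ is finite, then $f_\kappa\in\Delta(\mathcal{A},\le)$, and $\kappa$ is admissible for $f$.
\end{proposition}
\begin{proof}
Let $T\le S$ in $\mathcal{A}$, and let $0<\beta<\kappa$. Choose a graph $O$ with $q=\orank(O)\ge2$ and $f(O)\ge q^\beta$. For $d\ge1$ put $O_d=O^{\boxtimes\lfloor\log_qd\rfloor}$, the zeroth power being $K_1$. Then $\orank(O_d)\le d$, so that
\begin{equation}
S_{O_d}\le\iq{d}\qquad\text{and}\qquad f(O_d)\ge(d/q)^\beta.
\end{equation}
Expand $T^{\otimes n}=\bigoplus_dS_{H_{n,d}}\otimes\iq{d}$, and let $H_n=\bigsqcup_dH_{n,d}\boxtimes O_d$. We have $S_{H_n}\le T^{\otimes n}\le S^{\otimes n}$, and Lemma~\ref{lem:classicallhs} gives
\begin{equation}\label{eq:sandwich}
q^{-\beta}f_\beta(T)^n=\sum_df(H_{n,d})(d/q)^\beta\le f(H_n)\le f_\kappa(S)^n.
\end{equation}
As $q$ does not depend on $n$, it follows that $f_\beta(T)\le f_\kappa(S)$. Letting $\beta\to\kappa$ proves that $f_\kappa$ is monotone. It extends to $\ncgraphs$ by Proposition~\ref{prop:extension}.
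\end{proof}

Larger exponents are now admissible by \cite[Theorem 3.4]{Vra22}. The proof of that theorem discards direct summands by comparing ranks, and then applies a type decomposition. We follow the same plan in a larger semiring, where two different rank comparisons are available: one for arbitrary operators and one for positive semidefinite operators. The gap between them will provide a free parameter. Let
\begin{equation}
D=\diag(0,1,1,2,2,3),\qquad R=\spn\{I_6,D\}.
\end{equation}

\begin{lemma}\label{lem:ranks}
For every $n\ge0$ the following hold.
\begin{enumerate}
\item Nonzero elements of $R^{\otimes n}$ have rank at least $4^n$, and the identity is a sum of elements of $R^{\otimes n}$ of rank $4^n$.
\item Nonzero positive semidefinite elements of $R^{\otimes n}$ have rank at least $5^n$, and the identity is a sum of positive semidefinite elements of $R^{\otimes n}$ of rank $5^n$.
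\end{enumerate}
\end{lemma}
\begin{proof}
A nonzero operator $aI+bD$ vanishes on at most one eigenspace of $D$, so its rank is at least $4$. If it is positive semidefinite, then the corresponding eigenvalue of $D$ cannot be $1$ or $2$, so its rank is at least $5$.

For general $n$ we use the usual argument for the minimum distance of a product code. Regard a nonzero $Y\in R^{\otimes n}$ as a function on $\{1,\dots,6\}^n$. Fixing the first $n-1$ arguments suitably gives a nonzero element of $R$. Hence at least $4$ of the slices obtained by fixing the last argument are nonzero, and at least $5$ if $Y\ge0$. These slices belong to $R^{\otimes(n-1)}$ and are nonnegative if $Y$ is, so both lower bounds follow by induction.

For the remaining assertions, expand the $n$th tensor powers of $I=(D-I)+(2I-D)$ and of $I=\frac13D+\frac13(3I-D)$.
\end{proof}

By a \emph{monomial} we mean an expression $M=S_G\otimes\iq{d}\otimes R^{\otimes n}$ with $G$ nonempty, $d\ge1$ and $n\ge0$. For $c\in[4,5]$ its \emph{weight} is $w_c(M)=dc^n$. Monomials are closed under products, and the weight is multiplicative.

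\begin{lemma}\label{lem:discard}
Let $c\in[4,5]$, and let $M,M_1,\dots,M_r$ be monomials with $M\le\bigoplus_{j=1}^rM_j$. Then $M\le\bigoplus_{j\in J}M_j$, where $J=\{j:w_c(M_j)\ge w_c(M)\}$.
\end{lemma}
\begin{proof}
Write $M=S_H\otimes\iq{q}\otimes R^{\otimes m}$, and let $(E_i)$ be a cohomomorphism from $M$ to the direct sum. Suppose that the range of some $E_i$ is not orthogonal to the Hilbert space of the summand $M_j=S_G\otimes\iq{d}\otimes R^{\otimes n}$. Then there are $g\in V(G)$ and $h\in V(H)$ for which the block
\begin{equation}
E=(\bra{g}\otimes I)E_i(\ket{h}\otimes I):\CC^q\otimes(\CC^6)^{\otimes m}\to\CC^d\otimes(\CC^6)^{\otimes n}
\end{equation}
is nonzero. For every $Y\in R^{\otimes n}$ we have $\ket{g}\bra{g}\otimes I_d\otimes Y\in M_j$, and therefore $E^*(I_d\otimes Y)E\in\iq{q}\otimes R^{\otimes m}$.

Since $E^*E\ne0$, each of the two decompositions of the identity in Lemma~\ref{lem:ranks} contains a term $Y$ with $E^*(I_d\otimes Y)E\ne0$. In the second case this operator is positive semidefinite. Its rank is at most $d\rank Y$, so the lower bounds in Lemma~\ref{lem:ranks} give
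\begin{equation}
q4^m\le d4^n\qquad\text{and}\qquad q5^m\le d5^n.
\end{equation}
The function $c\mapsto c^{n-m}$ is monotone, hence $qc^m\le dc^n$, that is, $j\in J$. Thus every $E_i$ maps into the summands indexed by $J$, and restricting the codomain gives the required cohomomorphism.
\end{proof}

\begin{proposition}\label{prop:twist}
Let $\tilde f$ be an extension of $f$ with exponent $\alpha$. For all $s>0$ and $c\in[4,5]$ there is an extension of $f$ with exponent $\alpha+s$ whose value at $R$ is $c^s\tilde f(R)$.
\end{proposition}
\begin{proof}
The direct sums of monomials form a subsemiring $\mathcal{B}$ containing $\mathcal{A}$. The formula
\begin{equation}
\Phi\Big(\bigoplus_jM_j\Big)=\sum_jw_c(M_j)^s\tilde f(M_j)
\end{equation}
is additive and multiplicative, and takes the required values on graphs, on each $\iq{d}$ and on $R$. By Proposition~\ref{prop:extension} it suffices to prove that it is monotone.

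Let $S=\bigoplus_jM_j$. If $M\le S$ is a monomial and $J$ is as in Lemma~\ref{lem:discard}, then
\begin{equation}\label{eq:monomial}
\Phi(M)=w_c(M)^s\tilde f(M)\le w_c(M)^s\sum_{j\in J}\tilde f(M_j)\le\Phi(S).
\end{equation}
Now let $T\le S$ be a sum of $r$ monomials. Expand $T^{\otimes N}$ and absorb each multinomial coefficient into the graph factor, as a product with an edgeless graph. This does not change the value of $\Phi$, and it expresses $T^{\otimes N}$ as a sum of at most $(N+1)^r$ monomials, each of them below $S^{\otimes N}$. By \eqref{eq:monomial}, $\Phi(T)^N\le(N+1)^r\Phi(S)^N$ for all $N$, and so $\Phi(T)\le\Phi(S)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in\Delta(\graphs,\le)$ and $\alpha\in[1,\infty)$. The following are equivalent:
\begin{enumerate}
\item $\alpha$ is admissible for $f$;
\item $f(G)\le\orank(G)^\alpha$ for every graph $G$;
\item $\alpha\ge\kappa(f)$.
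\end{enumerate}
If $\alpha>\kappa(f)$, then $f$ has at least continuum many extensions with exponent $\alpha$.
\end{theorem}
\begin{proof}
We have already noted that (ii) and (iii) are equivalent. Evaluating an extension on $S_G\le\iq{\orank(G)}$ shows that (i) implies (ii). If (iii) holds, then $\kappa(f)$ is finite, and Proposition~\ref{prop:critical} provides an extension $\tilde f$ with exponent $\kappa(f)$. When $s=\alpha-\kappa(f)$ is positive, Proposition~\ref{prop:twist} gives an extension with exponent $\alpha$ for every $c\in[4,5]$. These have distinct values at $R$, because $\tilde f(R)\ge1$.
\end{proof}

\subsection{Known parameters}

\paragraph{Parameters below the orthogonal rank.}
By Theorem~\ref{thm:main}, all exponents in $[1,\infty)$ are admissible for $f$ if and only if $f\le\orank$. The inequalities $\vartheta\le\orank$ \cite{Lov79} and $\prank\le\orank$ thus recover the results of \cite{Vra22} for these two parameters. The R\'enyi points of \cite{MD26} are shown in that paper to be at most $\prank$, so they also have critical exponent $1$.

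\paragraph{Fractional Haemers bounds.}
We use the following description of $\haemers{\FF}$ \cite{Bla13,BC19}. It is the infimum of $a/b$ over the families of $b$-dimensional subspaces $W_g\subseteq\FF^a$, $g\in V(G)$, with $b\ge1$ and
\begin{equation}\label{eq:subspaces}
W_g\cap\sum_{g'\not\simeq g}W_{g'}=\{0\}\qquad\text{for all }g\in V(G).
\end{equation}
It is a spectral point for every field $\FF$ \cite{BC19,Zui19}. If a matrix $M$ over $\FF$ has nonzero diagonal entries and $M_{gg'}=0$ for $g\not\simeq g'$, then the lines spanned by its columns satisfy \eqref{eq:subspaces}, so $\haemers{\FF}(G)\le\rank M$.

The bound for prime fields in \cite{Vra22} rests on one graph for each prime, taken from \cite{BBG13}. We use instead the Frankl--Wilson construction \cite{FW81} for all powers of the characteristic.

\begin{theorem}\label{thm:haemers}
The set of admissible exponents for $\haemers{\FF}$ is $[1,\infty)$ if $\FF$ has characteristic zero, and is empty if $\FF$ has positive characteristic.
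\end{theorem}
\begin{proof}
Suppose that the characteristic is zero, and let $d=\orank(G)$. Consider the equations $x_g^Ty_g=1$ and $x_g^Ty_{g'}=0$ ($g\not\simeq g'$) for vectors $x_g,y_g$ of length $d$. They have integer coefficients, and an orthonormal representation gives a complex solution. By the Nullstellensatz they have a solution in a number field $K$, say of degree $k$. The lines $W_g=Ky_g\subseteq K^d$ satisfy \eqref{eq:subspaces}, as is seen by applying $x_g^T$. View them as $k$-dimensional subspaces of $\mathbb{Q}^{dk}$ and extend scalars to $\FF$. This preserves dimensions of sums and intersections, so $\haemers{\FF}(G)\le d$. Hence $\kappa(\haemers{\FF})=1$.

Suppose now that the characteristic is $p>0$, and let $q$ be a power of $p$. The vertices of $G$ will be the $(2q-1)$-element subsets of $\{1,\dots,4q-1\}$, with $A$ and $B$ adjacent when $|A\cap B|=q-1$. Let $v_A\in\{\pm1\}^{4q}$ have the entry $-1$ exactly on $A$. Then $\braket{v_A}{v_B}=4(|A\cap B|-q+1)$, and so $\orank(\overline{G})\le4q$.

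The matrix $M_{AB}=\binom{|A\cap B|}{q-1}$ counts common subsets of size $q-1$, so its rank over $\FF$ is at most $\binom{4q-1}{q-1}$. By Lucas' theorem, $M_{AB}$ is nonzero in $\FF$ exactly when $|A\cap B|\equiv-1\pmod q$, that is, when $A\simeq B$. Therefore $\haemers{\FF}(G)\le\binom{4q-1}{q-1}$. The diagonal of $G\boxtimes\overline{G}$ is an independent set, hence $\haemers{\FF}(G)\haemers{\FF}(\overline{G})\ge|V(G)|$ and
\begin{equation}
\haemers{\FF}(\overline{G})\ge\binom{4q-1}{2q-1}\Big/\binom{4q-1}{q-1}=\prod_{i=1}^q\frac{2q+i}{q-1+i}\ge\Big(\frac32\Big)^q.
\end{equation}
For any fixed $\alpha$ this exceeds $(4q)^\alpha$ when $q$ is large, so no exponent is admissible.
\end{proof}

\section{Parameters with a prescribed critical exponent}\label{sec:prescribed}

The formula \eqref{eq:kappa} suggests that the $t$th power of $\vartheta$ should have critical exponent $t$, but for $t>1$ this power is not additive. We repair it at the level of refinements, by allowing information about the vertex to be revealed at unit cost before the power is taken.

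\begin{definition}\label{def:deformation}
Let $f\in\Delta(\graphs,\le)$ have property (L) and refinement $F$, and let $t\in[1,\infty)$. For a random vertex $X$ of a nonempty graph $G$ we set
\begin{equation}\label{eq:deformation}
F^{[t]}(G,X)=\inf_U\big[\mi(X:U)+tF(G,X|U)\big],
\end{equation}
where $U$ is obtained from $X$ through an arbitrary channel with finite output alphabet. We define $\log f^{[t]}(G)=\max_PF^{[t]}(G,P)$, and let $f^{[t]}$ be zero on the empty graph.
\end{definition}

The maximum exists because $F^{[t]}(G,\cdot)$ is an infimum of continuous functions. The definition is modelled on K\"orner's graph entropy \cite{Kor73}, which for $\overline{G}$ is the least $\mi(X:U)$ such that $U$ confines $X$ to a clique of $G$. The treatment of the auxiliary variable in the next proof is the standard one from source coding with side information \cite{AK75,Wyn75}.

\begin{proposition}\label{prop:spectral}
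If $f\in\Delta(\graphs,\le)$ has property \textnormal{(L)} and $t\in[1,\infty)$, then $f^{[t]}\in\Delta(\graphs,\le)$, and $f^{[t]}(G)\le f(G)^t$ for all $G$.
\end{proposition}
\begin{proof}
A constant $U$ gives the inequality. We verify the conditions of Theorem~\ref{thm:refinement} for $F^{[t]}$.

(P1). Fix the channel $W(u|x)$. The mutual information is concave in the input distribution $P$. The positively homogeneous extension of $F(G,\cdot)$ to nonnegative vectors is concave, and $F(G,X|U)$ is the sum over $u$ of its values at the vectors $(P(x)W(u|x))_x$. These depend linearly on $P$. Thus \eqref{eq:deformation} is an infimum of concave functions.

(P2). Let $U$ and $V$ be obtained from $X$ and $Y$ through independent channels. Then $\mi(XY:UV)\le\mi(X:U)+\mi(Y:V)$, and (P2) and (P1) for $F$ give
\begin{equation}
\begin{split}
F(G\boxtimes H,XY|UV)&\le F(G,X|UV)+F(H,Y|UV)\\
&\le F(G,X|U)+F(H,Y|V).
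\end{split}
\end{equation}
This proves the first inequality. For the second one, let $U$ be obtained from $XY$ through any channel. The chain rule for mutual information and \eqref{eq:chain}, applied conditionally on $U$, give
\begin{align}
\mi(XY:U)+\mi(X:Y)&=\mi(X:U)+\mi(Y:UX),\\
F(G\boxtimes H,XY|U)&\ge F(G,X|U)+F(H,Y|UX).
\end{align}
Add $t$ times the second line to the first. The right hand side is then at least $F^{[t]}(G,X)+F^{[t]}(H,Y)$, with $U$ and $UX$ as the auxiliary variables. It remains to take the infimum over $U$.

(P3). Let $G=G_0\sqcup G_1$, and let $Z$ be the index of the part containing $X$. From $\mi(X:U)=\mi(Z:U)+\mi(X:U|Z)$ and (P3) for $F$ we obtain
\begin{multline}
\mi(X:U)+tF(G,X|U)=\ent(Z)+(t-1)\ent(Z|U)\\
+\sum_z\Pr[Z=z]\big[\mi(X:U|Z=z)+tF(G_z,X|U,Z=z)\big].
\end{multline}
The channel can be chosen separately on $V(G_0)$ and $V(G_1)$. Making the two output alphabets disjoint leaves the brackets unchanged and removes the nonnegative term $(t-1)\ent(Z|U)$. The infimum therefore has the required value.

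(P4). Let $\varphi$ be a cohomomorphism from $H$ to $G$, and let $U$ be obtained by applying a channel to $\varphi(X)$. Then $\mi(X:U)=\mi(\varphi(X):U)$ and $F(H,X|U)\le F(G,\varphi(X)|U)$, which gives $F^{[t]}(H,X)\le F^{[t]}(G,\varphi(X))$.
\end{proof}

\subsection{Orthogonal vectors in subsets of the cube}

To bound $\kappa(f^{[t]})$ from below, we need graphs with $\orank\le d$ that still have independent sets of size nearly $d$ after $O(\log d)$ bits of information about the vertex have been revealed. We show that complements of Hadamard graphs have this property. A statement of the same kind for measurable subsets of the sphere is due to Zakharov \cite{Zak}, but here a finite graph is required.

Our proof repeatedly splits the space into two orthogonal halves. The splitting step adapts the random matching argument of Gavinsky, Kempe, Kerenidis, Raz and de Wolf \cite{GKKRW}. For a real function $\psi$ on $\{\pm1\}^N$ write $\psi(x)=\sum_J\hat\psi(J)x^J$, where $x^J=\prod_{i\in J}x_i$. We use Bonami's hypercontractive inequality \cite{Bon70}: for $0<\delta\le1$ and uniformly distributed $x$,
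\begin{equation}\label{eq:bonami}
\sum_J\delta^{|J|}\hat\psi(J)^2\le\big(\EE|\psi(x)|^{1+\delta}\big)^{2/(1+\delta)}.
\end{equation}

Given a partition $M$ of $\{1,\dots,2m\}$ into pairs $(i_1,j_1),\dots,(i_m,j_m)$ and a vector $z\in\{\pm1\}^m$, let
\begin{equation}
C(M,z)=\{x\in\{\pm1\}^{2m}:x_{i_k}x_{j_k}=z_k\text{ for }k=1,\dots,m\}.
\end{equation}
Every vector in $C(M,z)$ is orthogonal to every vector in $C(M,-z)$, since the two contributions of each pair cancel. The map $x\mapsto(x_{i_k})_{k=1}^m$ is a bijection from $C(M,z)$ to $\{\pm1\}^m$ that halves inner products.

\begin{lemma}\label{lem:halving}
Let $L\ge1$ be an integer, let $m\ge40L^3$ be even, and let $A\subseteq\{\pm1\}^{2m}$ have density $\mu\ge2^{-L}$. Then there are $M$ and $z$ such that $A$ has relative density at least $\mu/2$ in both $C(M,z)$ and $C(M,-z)$.
\end{lemma}
\begin{proof}
Let $\psi$ be the indicator function of $A$, and put $w_k=\sum_{|J|=2k}\hat\psi(J)^2$. For $K\subseteq\{1,\dots,m\}$ let $M_K$ be the union of the pairs indexed by $K$. The average of $x^J$ over $C(M,z)$ is $z^K$ if $J=M_K$, and is zero if $J$ is not a union of pairs. The relative density of $A$ in $C(M,z)$ is therefore $\mu(M,z)=\sum_K\hat\psi(M_K)z^K$, and
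\begin{equation}
\eta(M,z):=\frac{\mu(M,z)-\mu(M,-z)}{2}=\sum_{|K|\text{ odd}}\hat\psi(M_K)z^K.
\end{equation}
Choose $M$ and $z$ independently and uniformly. By symmetry, a fixed set of size $2k$ is a union of pairs with probability $\binom mk/\binom{2m}{2k}\le\binom mk^{-1}$. As $m$ is even, the odd values of $|K|$ lie between $1$ and $m-1$, and so
\begin{equation}\label{eq:secondmoment}
\EE\eta^2\le\sum_{k=1}^{m-1}\binom mk^{-1}w_k.
\end{equation}

With $\delta=1/L$, inequality \eqref{eq:bonami} gives $\sum_kL^{-2k}w_k\le\mu^{2/(1+\delta)}\le\mu^{2-2\delta}\le4\mu^2$. For $1\le k\le L$ we have
\begin{equation}
\binom mk^{-1}\le\Big(\frac Lm\Big)^k=\Big(\frac{L^3}{m}\Big)^kL^{-2k}\le\frac{L^3}{m}L^{-2k},
\end{equation}
so these terms contribute at most $4L^3\mu^2/m$ to \eqref{eq:secondmoment}. Multiplying $\psi$ by $x_1\cdots x_{2m}$ exchanges $w_k$ with $w_{m-k}$ and preserves $|\psi|$, hence the same bound holds for the terms with $m-L\le k\le m-1$. In the remaining range $\binom mk^{-1}\le(L/m)^L$, while $\sum_kw_k\le\mu\le2^L\mu^2$ by Parseval's identity. This range contributes at most $(2L/m)^L\mu^2\le2L\mu^2/m$.

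Altogether $\EE\eta^2\le10L^3\mu^2/m\le\mu^2/4$. Since $\EE\mu(M,z)=\mu$, we conclude that
\begin{equation}
\EE\min\{\mu(M,z),\mu(M,-z)\}=\mu-\EE|\eta|\ge\mu/2,
\end{equation}
and some choice of $M$ and $z$ attains at least the average.
\end{proof}

\begin{corollary}\label{cor:orthogonal}
Let $n,\ell\ge1$ be integers and $d=2^n$. Every subset of $\{\pm1\}^d$ of density at least $2^{-\ell}$ contains at least $d/(80(\ell+n)^3)$ pairwise orthogonal vectors.
\end{corollary}
\begin{proof}
Put $L=\ell+n$. We show by induction on $j=0,\dots,n$ that a subset of $\{\pm1\}^{2^j}$ of density at least $2^{j-L}$ contains at least $2^j/(80L^3)$ pairwise orthogonal vectors. If $2^j\le80L^3$, then one vector suffices. Otherwise Lemma~\ref{lem:halving} applies with $m=2^{j-1}$. Identifying $C(M,z)$ and $C(M,-z)$ with $\{\pm1\}^m$, we get two sets of density at least $2^{j-1-L}$. Each contains at least $2^{j-1}/(80L^3)$ pairwise orthogonal vectors, and in $\{\pm1\}^{2m}$ the two families are orthogonal to each other.
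\end{proof}

\subsection{The value of the critical exponent}

Let $\Omega_d$ be the Hadamard graph, whose vertex set is $\{\pm1\}^d$ and whose edges are the orthogonal pairs. Then $\orank(\overline{\Omega_d})\le d$, and the independent sets of $\overline{\Omega_d}$ are the families of pairwise orthogonal vectors.

\begin{theorem}\label{thm:prescribed}
Let $f\in\Delta(\graphs,\le)$ have property \textnormal{(L)}, and let $t\in[1,\infty)$. For $d=2^n$ with $n\ge1$,
\begin{equation}\label{eq:hadamard}
f^{[t]}(\overline{\Omega_d})\ge\frac12\left(\frac{d}{80(\lceil tn\rceil+n)^3}\right)^t.
\end{equation}
Consequently $t\le\kappa(f^{[t]})\le t\kappa(f)$.
\end{theorem}
\begin{proof}
Put $G=\overline{\Omega_d}$, $\ell=\lceil tn\rceil$ and $k=\lceil d/(80(\ell+n)^3)\rceil$. Note that $t\log k\le tn\le\ell$. We claim that every distribution $Q$ on $\{\pm1\}^d$ satisfies
\begin{equation}\label{eq:everyQ}
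d-\ent(Q)+tF(G,Q)\ge t\log k-1.
\end{equation}

Starting from $Q$, and as long as the support of the remainder contains an independent set of size $k$, subtract the largest multiple of its indicator function that keeps the remainder nonnegative. The support shrinks at each step. We arrive at a decomposition $Q=(1-\epsilon)Q'+\epsilon Q''$ with $\epsilon\in[0,1]$, where $Q'$ is a mixture of uniform distributions on independent sets of size $k$, and the support of $Q''$ contains no such set. A term with coefficient zero is to be omitted.

By (P4), $F(G,\cdot)$ is at least $\log k$ on each of these uniform distributions. Concavity and nonnegativity then give $F(G,Q)\ge(1-\epsilon)\log k$. By Corollary~\ref{cor:orthogonal}, the support of $Q''$ has fewer than $2^{d-\ell}$ elements, so
\begin{equation}
\ent(Q)\le1+(1-\epsilon)d+\epsilon(d-\ell)=d+1-\epsilon\ell.
\end{equation}
The left hand side of \eqref{eq:everyQ} is thus at least $\epsilon\ell+(1-\epsilon)t\log k-1\ge t\log k-1$, as claimed.

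Let $X$ be uniform on $\{\pm1\}^d$, so that $\mi(X:U)=d-\ent(X|U)$ for every $U$. Averaging \eqref{eq:everyQ} over the conditional distributions of $X$ yields $F^{[t]}(G,X)\ge t\log k-1$, which implies \eqref{eq:hadamard}. If $\alpha<t$, then the right hand side of \eqref{eq:hadamard} exceeds $d^\alpha$ for large $n$. Hence $\kappa(f^{[t]})\ge t$. The upper bound follows from $f^{[t]}\le f^t$.
\end{proof}

\begin{corollary}\label{cor:allsets}
For every $t\in[1,\infty)$, the set of admissible exponents for $\vartheta^{[t]}$ is $[t,\infty)$. A set of real numbers is the set of admissible exponents for some element of $\Delta(\graphs,\le)$ if and only if it is empty or equal to $[t,\infty)$ for some $t\ge1$.
\end{corollary}
\begin{proof}
The Lov\'asz number has property (L) and critical exponent $1$, so $\kappa(\vartheta^{[t]})=t$ by Theorem~\ref{thm:prescribed}. Theorem~\ref{thm:main} gives the first assertion and excludes all other nonempty sets. The empty set occurs by Theorem~\ref{thm:haemers}.
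\end{proof}

The parameter $\vartheta^{[t]}$ has a description close to Lov\'asz's definition of $\vartheta$. Let $B(G)$ be the set of vectors $(|\braket{c}{u_x}|^2)_{x\in V(G)}$, where $(u_x)$ is an orthonormal representation of $G$ and $c$ is a unit vector. This is the theta body of $\overline{G}$, a compact convex set \cite{GLS86}. By a result of Marton (\cite{Mar93}, see also \cite{Vra21}), the refinement of $\vartheta$ is
\begin{equation}\label{eq:marton}
F(G,P)=\min_{b\in B(G)}\sum_xP(x)\log\frac1{b_x}.
\end{equation}
Let $B_t(G)$ be the convex hull of the vectors $(b_x^t)_{x\in V(G)}$ with $b\in B(G)$.

\begin{proposition}\label{prop:theta}
For every nonempty graph $G$ and $t\in[1,\infty)$,
\begin{equation}\label{eq:thetat}
\vartheta^{[t]}(G)=\min_{a\in B_t(G)}\max_{x\in V(G)}\frac1{a_x}
\qquad\text{and}\qquad
0\le\frac1{\vartheta^{[t]}(G)}-\frac1{\fcc(G)}\le2^{-t}.
\end{equation}
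In particular, $\vartheta^{[1]}=\vartheta$, and $\vartheta^{[t]}\to\fcc$ pointwise as $t\to\infty$.
\end{proposition}
\begin{proof}
For a channel $W$, the mutual information is the minimum of $\EE\log\frac{W(U|X)}{Q(U)}$ over the distributions $Q$ on its output alphabet. Together with \eqref{eq:marton} this gives
\begin{equation}
F^{[t]}(G,P)=\inf_{W,Q,(b_u)}\sum_xP(x)\sum_uW(u|x)\log\frac{W(u|x)}{Q(u)b_{u,x}^t},
\end{equation}
where $b_u\in B(G)$ for each output $u$. By the log-sum inequality, the minimum of the inner sum over $W(\cdot|x)$ is $-\log\sum_uQ(u)b_{u,x}^t$. Hence $F^{[t]}(G,P)=\inf_{a\in B_t(G)}\sum_xP(x)\log(1/a_x)$.

The indicator vector of any clique lies in $B(G)$: assign $c$ to its vertices and new orthonormal vectors to all others. It therefore lies in $B_t(G)$ as well. In particular, the strictly positive vectors form a dense convex subset of $B_t(G)$, and the infimum may be restricted to them. There the objective is finite, convex in $a$ and linear in $P$, so maximizing over $P$ and applying the minimax theorem proves the formula for $\vartheta^{[t]}$.

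By definition, $1/\fcc(G)$ is the maximum of $\min_xa_x$ over the convex combinations $a$ of indicator vectors of cliques. This gives the lower bound in \eqref{eq:thetat}. For $b\in B(G)$, Bessel's inequality gives $b_x+b_y\le1$ whenever $x\not\simeq y$. Thus $C=\{x:b_x>1/2\}$ is a clique, possibly empty, and $b_x^t\le1_C(x)+2^{-t}$ for all $x$. Taking convex combinations, we find $\min_xa_x\le1/\fcc(G)+2^{-t}$ for every $a\in B_t(G)$, which is the upper bound.
\end{proof}

\section{Convex combinations}\label{sec:convexity}

The conditions (P1)--(P4) are preserved by convex combinations, which makes $\Delta(\graphs,\le)$ a convex set \cite{Vra21}. If $f_0$ and $f_1$ have refinements $F_0$ and $F_1$, we write $[f_0,f_1]_\lambda$ for the spectral point with refinement $(1-\lambda)F_0+\lambda F_1$. Vrana proved that the least admissible exponent is a convex function on this set, and observed that giving positive weight to $\fcc$ destroys all extensions \cite[Theorem 4.2 and Section 5]{Vra22}. Theorem~\ref{thm:main} shows that every parameter without extensions has this effect.

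\begin{proposition}\label{prop:face}
For $f_0,f_1\in\Delta(\graphs,\le)$ and $0<\lambda<1$,
\begin{equation}\label{eq:face}
\max\{(1-\lambda)\kappa(f_0),\lambda\kappa(f_1)\}\le\kappa([f_0,f_1]_\lambda)\le(1-\lambda)\kappa(f_0)+\lambda\kappa(f_1).
\end{equation}
The image of the restriction map $\Delta(\ncgraphs,\le)\to\Delta(\graphs,\le)$ is a face, and it is not closed.
\end{proposition}
\begin{proof}
Refinements are nonnegative, so maximizing over distributions gives
\begin{equation}
\max\{f_0(G)^{1-\lambda},f_1(G)^\lambda\}\le[f_0,f_1]_\lambda(G)\le f_0(G)^{1-\lambda}f_1(G)^\lambda.
\end{equation}
Substituting this into \eqref{eq:kappa} proves \eqref{eq:face}. By Theorem~\ref{thm:main}, the combination has an extension if and only if both $f_0$ and $f_1$ do, which means that the image is a face. The image contains every $\vartheta^{[t]}$, but it does not contain their limit $\fcc$ \cite[Proposition 3.6]{Vra22}.
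\end{proof}

It follows from \eqref{eq:face} that convex combinations of parameters with critical exponent $1$ or $\infty$ again have critical exponent $1$ or $\infty$. For $t>1$, therefore, $\vartheta^{[t]}$ is not a convex combination of $\vartheta$, $\prank$, $\fcc$, the fractional Haemers bounds and the R\'enyi points. Mixing with the new parameters raises the critical exponent to any desired value by an arbitrarily small perturbation.

\begin{corollary}\label{cor:levels}
Let $f\in\Delta(\graphs,\le)$ and $\kappa(f)\le\gamma\le\infty$. Then $f$ is a pointwise limit of spectral points with critical exponent exactly $\gamma$.
\end{corollary}
\begin{proof}
Refinements take values between $0$ and $\log|V(G)|$, so for any $g\in\Delta(\graphs,\le)$ and nonempty $G$ we have
\begin{equation}\label{eq:close}
\big|\log[f,g]_\lambda(G)-\log f(G)\big|\le\lambda\log|V(G)|.
\end{equation}
If $\gamma=\infty$, take $g=\fcc$ and let $\lambda\to0$. If $\gamma=\kappa(f)$, there is nothing to prove. Otherwise let $t>\gamma$, and consider $\lambda\mapsto\kappa([f,\vartheta^{[t]}]_\lambda)$ on $[0,1]$. By \eqref{eq:kappa} this is a supremum of affine functions, and by \eqref{eq:face} it is finite. A finite, convex and lower semicontinuous function on a closed interval is continuous. Its value is less than $\gamma$ at $0$, and at least $\gamma$ at $\gamma/t$ by \eqref{eq:face}. It thus equals $\gamma$ at some $\lambda_t\le\gamma/t$. By \eqref{eq:close}, the corresponding spectral points converge to $f$ as $t\to\infty$.
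\end{proof}

\section{Comments}\label{sec:comments}

\begin{enumerate}
\item When $\kappa=\kappa(f)$ is finite, the homomorphism $f_\kappa$ has an intrinsic description. Lemma~\ref{lem:classicallhs} and \eqref{eq:sandwich} with $T=S$ show that for $S\in\mathcal{A}$,
\begin{equation}
f_\kappa(S)=\lim_{n\to\infty}\sup\{f(H)^{1/n}:S_H\le S^{\otimes n}\}.
\end{equation}

\item The parameters $\vartheta^{[t]}$ limit how much classical communication can be saved by quantum communication. If $G$ is nonempty and $S_G^{\otimes n}\le S_{\overline{K_N}}\otimes\iq{d}$, then an extension of $\vartheta^{[t]}$ with exponent $t$ and Proposition~\ref{prop:theta} give
\begin{equation}
\frac{\log N}{n}+t\,\frac{\log d}{n}\ge-\log\Big(\frac1{\fcc(G)}+2^{-t}\Big)\qquad\text{for all }t\ge1.
\end{equation}
Letting first $n\to\infty$ and then $t\to\infty$, we see that $o(n)$ qubits cannot bring the classical rate below $\log\fcc(G)$, even though $\fcc$ itself has no extension. The same argument shows that $S_H^{\otimes n}\le S_G^{\otimes n}\otimes\iq{2}^{\otimes o(n)}$ implies $f(H)\le f(G)$ for every $f$ in the closure of the image of the restriction map. We do not know whether this image is dense. If it is, then the two asymptotic preorders on graphs compared in \cite[Section 5]{Vra22} coincide.

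\item Theorem~\ref{thm:main} does not determine the number of extensions at the critical exponent itself. In particular, we do not know if there is a parameter for which this extension is unique.

\item We leave open whether the upper bounds in Theorem~\ref{thm:prescribed} and in \eqref{eq:face} are always attained, that is, whether $\kappa(f^{[t]})=t\kappa(f)$ for every $f$ with property (L), and whether $\kappa$ is affine.
\end{enumerate}

\end{document}
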